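# Differentially Private Metric Learning: The Price of Returning a Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahalanobis metric learning is a standard example of pairwise learning, and its output defines distances only if it is a positive semidefinite (PSD) matrix. Under $(\epsilon,\delta)$-Differential Privacy (DP), known methods either keep this property and pay $\tilde O(\frac{d}{n\epsilon})$ in population error, or achieve a dimension-free error with an indefinite matrix. Here $n$ is the sample size and $d$ is the number of features. We determine the optimal error for PSD outputs in every dimension, up to logarithmic factors. In high dimension it is $(n\epsilon)^{-4/9}$ for convex Lipschitz losses, and $(n\epsilon)^{-1/2}$ when the loss is also smooth. Both rates are dimension-free, and both are polynomially larger than the cost of privacy for indefinite outputs. For smooth losses the cost of privacy passes through five regimes as $d$ grows, and the logistic loss attains the lower bound in all five.

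## 1 Introduction

Metric learning fits a matrix $W$ so that the squared distance $(x-x')^TW(x-x')$ is small for similar records and large for dissimilar ones [Cao *et al.*, 2016]. The matrix is then used for tasks such as nearest neighbor classification. Rescaling $W$ does not affect nearest neighbors. A negative eigenvalue, however, produces negative squared distances.

Private pairwise learning was studied by [Huai *et al.*, 2020]. Later, [Xue *et al.*, 2021] obtained rates that are optimal over all convex, smooth and Lipschitz pairwise losses. Their first example is metric learning over the PSD matrices of Frobenius norm at most one. This problem has about $d^2$ parameters, so their bound becomes $\tilde O(\frac1{\sqrt n}+\frac d{n\epsilon})$, which is vacuous for $d\ge n\epsilon$.

Metric learning is also a generalized linear model (GLM) in the feature $(x-x')(x-x')^T$. Private GLMs have dimension-free rates when the output is unconstrained [Jain and Thakurta, 2014; Song *et al.*, 2021; Arora *et al.*, 2022]. Applied here, those methods return indefinite matrices. This leads to the following question.

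**How accurately can one learn privately if the output must be a metric, but may have any norm? In particular, is the dependence on the dimension necessary?**

Write $N=n\epsilon$ and $a\wedge b=\min\{a,b\}$. Let $s=1$ for convex Lipschitz losses, and $s=2$ for those that are also smooth. We show that the minimax population error is $\tilde\Theta(n^{-1/2}+\Phi_s)$, where

$$\Phi_s=\max\Big\{\frac{\sqrt{d\wedge N}}{N},\ \ \frac dN\wedge\Big(\frac{d\wedge N^{2/3}}{N^2}\Big)^{\frac s{2s+1}}\Big\}.\tag{1}$$

Table 1 lists the regimes. There are two contributions.

- We give an algorithm that always returns a PSD matrix and attains (1). It splits the spectrum of a regularized minimizer into dyadic scales and perturbs a matrix factor at each scale. For smooth losses and constant $\epsilon$, its error is $\tilde O(n^{-1/2})$ in every dimension. The earlier bound gives this only for $d=\tilde O(\sqrt n)$.
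- We prove matching lower bounds against all PSD outputs, with no restriction on their norm or rank. Positive semidefiniteness starts to have a cost at $d=N^{1/(s+1)}$. For nonsmooth losses, this cost is polynomial even when $\epsilon$ is constant.

| Loss | Dimension | Previous bound, PSD | **This paper, PSD (tight)** | Indefinite output |
|---|---|---|---|---|
| Lipschitz | $d\le N^{1/2}$ | $d/N$ | $d/N$ | $d/N$ |
| | $N^{1/2}\le d\le N^{2/3}$ | $d/N$ | $d^{1/3}N^{-2/3}$ | $N^{-1/2}$ |
| | $d\ge N^{2/3}$ | $1\wedge d/N$ | $N^{-4/9}$ | $N^{-1/2}$ |
| Smooth | $d\le N^{1/3}$ | $d/N$ | $d/N$ | $d/N$ |
| | $N^{1/3}\le d\le N^{2/3}$ | $d/N$ | $d^{2/5}N^{-4/5}$ | $N^{-2/3}$ |
| | $N^{2/3}\le d\le N^{14/15}$ | $d/N$ | $N^{-8/15}$ | $N^{-2/3}$ |
| | $N^{14/15}\le d\le N$ | $d/N$ | $\sqrt d/N$ | $N^{-2/3}$ |
| | $d\ge N$ | $1$ | $N^{-1/2}$ | $N^{-2/3}$ |

Table 1: Population errors, omitting logarithmic factors and the additive term $n^{-1/2}$. The previous bounds follow from [Bassily *et al.*, 2019; Xue *et al.*, 2021]. The last column gives upper bounds from the unconstrained GLM methods of [Jain and Thakurta, 2014; Arora *et al.*, 2022].

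## 2 Preliminaries

Throughout, $n\ge2$, $1/n\le\epsilon\le1$ and $0<\delta\le1/n$. We put $J=\log_2(4N)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $D\sim D'$ when $D'$ is obtained by replacing one record of $D$.

**Definition 1** ([Dwork *et al.*, 2006]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for every event $E$ and all $D\sim D'$.

A record is $z=(x,y)$ with $x\in\mathbb R^d$, $\|x\|_2\le1$ and $y\in[-1,1]$. Let $q_W(u)=u^TWu$. We consider losses

$$\ell(W;z,z')=\psi(q_W(x-x');y,y'),$$

where $\psi$ is measurable and $\psi(0;\cdot,\cdot)$ is bounded.

**Assumption 1:** Each function $\psi(\cdot;y,y')$ is convex and 1-Lipschitz.

**Assumption 2:** Assumption 1 holds, and each $\psi(\cdot;y,y')$ has a 1-Lipschitz derivative.

Under either assumption, $\ell$ is 4-Lipschitz in the Frobenius norm. The empirical and population risks are

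$$L(W;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(W;z_i,z_j),\qquad L_{\mathcal P}(W)=\mathbb E_{(z,z')\sim\mathcal P^2}\,\ell(W;z,z').$$

**Definition 2.** Let $\mathcal C=\{W\succeq0:\|W\|_F\le1\}$ and $\mathrm{Err}_{\mathcal P}(W)=L_{\mathcal P}(W)-\min_{\mathcal C}L_{\mathcal P}$. A *private metric learner* is an $(\epsilon,\delta)$-DP algorithm whose output is always PSD. The minimax error is

$$\mathcal R_s=\sup_\psi\ \inf_{\mathcal A}\ \sup_{\mathcal P}\ \mathbb E_{\mathcal A,\,D\sim\mathcal P^n}\mathrm{Err}_{\mathcal P}(\mathcal A(D)),$$

where $\psi$ satisfies Assumption $s$ and $\mathcal A$ is a private metric learner.

**Example 1: Logistic Loss.** The loss $\psi(t;y,y')=\log(1+e^{-yy'(1-t)})$, with labels $\pm1$, satisfies Assumption 2. It is the metric learning loss of [Xue *et al.*, 2021].

**Example 2: Distance Regression.** The loss $\psi(t;y,y')=\big|t-|y-y'|\big|$ satisfies Assumption 1.

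## 3 Moderate Dimension Case

When $d\le N^{1/(s+1)}$ we have $\Phi_s=d/N$, and this upper bound is known. In this section we present our algorithm and apply it for $N^{1/(s+1)}\le d\le N^{2/3}$.

Adding noise to a factor $B$ of $W=BB^T$ preserves positive semidefiniteness, but every noisy column inflates the distances. We therefore control the number of columns and the noise separately for each part of the spectrum.

Scalar functions act on symmetric matrices through their eigenvalues. A *block* is a triple $(m,g,t)$, where $m$ is a positive integer and $g\ge0$, $t>0$ are bounded continuous functions on $(0,1]$. We require $\operatorname{rank}g(W)\le m$ for every positive definite $W\in\mathcal C$. A *plan* is a finite list of blocks, chosen independently of the data.

---

**Algorithm 1** DP Factor Perturbation (DPFP)

**Input:** dataset $D$, regularization parameter $\mu>0$, and a plan.

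1. Compute $W=\arg\min_{V\in\mathcal C,\,V\succ0}\ L(V;D)+\frac\mu2\|V\|_F^2-\frac\mu d\log\det V$.
2. For each block $(m,g,t)$, choose $B\in\mathbb R^{d\times m}$ with $BB^T=g(W)^2$.
3. For each block, set $Y=B+t(W)^{1/2}Z$, where $Z\in\mathbb R^{d\times m}$ has fresh independent $\mathcal N(0,1)$ entries.
4. Return $\hat W=\sum_{\text{blocks}}YY^T$.

---

Only $\hat W$ is released. Its privacy rests on the next lemma, which bounds both the absolute and the relative sensitivity of Step 1. For $a,a'>0$, write $\Delta(a,a')=(a-a')^2/(aa')$.

**Lemma 1.** *Under Assumption 1, let $W,W'$ be the minimizers for $D\sim D'$. Let $(a_i,v_i)$ and $(a_j',v_j')$ be their orthonormal eigensystems, and put $\pi_{ij}=\langle v_i,v_j'\rangle^2$. Then*

$$\|W-W'\|_F^2\le\sum_{i,j}\pi_{ij}\Big[(a_i-a_j')^2+\frac{\Delta(a_i,a_j')}d\Big]\le\Big(\frac{16}{\mu n}\Big)^2.$$

*Moreover, $L(W;D)\le\min_{\mathcal C}L(\cdot;D)+2\mu$.*

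For a target error $\alpha\in[1/N,1]$, set

$$\sigma=\alpha^{1/s},\qquad\tau=\frac1{\alpha N}.$$

Fix a large absolute constant $C_0$. A plan is *$\alpha$-accurate* if the following hold for all $a,a'\in(0,1]$, with sums taken over its blocks:

$$\Big|\sum\big(g(a)^2+m\,t(a)\big)-a\Big|\le C_0\alpha,\tag{2}$$

$$\sum\big(4\|g\|_\infty^2\|t\|_\infty+2m\|t\|_\infty^2\big)\le C_0J\sigma^2,\tag{3}$$

$$\sum\Big[\frac{(g(a)-g(a'))^2}{t(a)}+m\,\Delta(t(a),t(a'))\Big]\le\frac{C_0J}{\tau^2}\Big[(a-a')^2+\frac{\Delta(a,a')}d\Big].\tag{4}$$

These conditions control the bias, the variance and the privacy loss, respectively.

**Lemma 2.** *Under Assumption $s$, run Algorithm 1 with an $\alpha$-accurate plan and $\mu=C_1\alpha\sqrt J\log(1/\delta)+n^{-1/2}$, for a large enough absolute constant $C_1$. Then it is a private metric learner, and*

$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat W)\le O\big(n^{-1/2}+\alpha J\log(1/\delta)\big).$$

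All our plans use the same split of the spectrum. Let $\chi(u)=\cos(\pi u/2)$ for $|u|\le1$, and $\chi(u)=0$ otherwise. Given a cutoff $b\ge1/N$, let $\Lambda$ be the set of $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda>b/2$. Define

$$g_\lambda(a)=\frac{(a-b)_+}{\sqrt a}\,\chi\Big(\log_2\frac a\lambda\Big),\qquad f(a)=a-\frac{(a-b)_+^2}a.$$

**Lemma 3.** *We have $|\Lambda|\le J$, and for all $a,a'\in(0,1]$:*

- *(a) $f(a)+\sum_{\lambda\in\Lambda}g_\lambda(a)^2=a$;*
- *(b) $g_\lambda(a)^2\le2\lambda$, and $\operatorname{rank}g_\lambda(W)\le4/\lambda^2$ for positive definite $W\in\mathcal C$;*
- *(c) $(g_\lambda(a)-g_\lambda(a'))^2\le64(a-a')^2/\max\{\lambda,a'\}$;*
- *(d) $a\wedge b\le f(a)\le2b$ and $\Delta(f(a),f(a'))\le\Delta(a,a')$.*

**Plan I.** Take $b=8\sqrt\sigma$ and $M=\lceil1/\sigma\rceil$, and define

$$t_\lambda(a)=\sigma\cdot\Big(a\wedge\frac\sigma\lambda\Big),\qquad\tilde f=f-\sum_{\lambda\in\Lambda}\frac4{\lambda^2}t_\lambda.$$

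Use the blocks $(4/\lambda^2,g_\lambda,t_\lambda)$ for $\lambda\in\Lambda$, together with $(M,0,\tilde f/M)$.

In this plan the noise covariance is subtracted from $W$ before it is added back as noise. The output is therefore PSD and exactly unbiased for $W$.

**Theorem 1.** Suppose Assumption $s$ holds and $N^{1/(s+1)}\le d\le N^{2/3}$. Then Plan I is $\alpha$-accurate for $\alpha=\Phi_s$. Hence Algorithm 1 is $(\epsilon,\delta)$-DP and

$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat W)\le O\Big(\frac1{\sqrt n}+\Big(\frac d{n^2\epsilon^2}\Big)^{\frac s{2s+1}}J\log\frac1\delta\Big).$$

**Remark 1.** Ordinary output perturbation adds a symmetric Gaussian matrix with entries of size about $\tau$. Its privacy error is $\tilde O(\alpha+\tau^s)$, which optimizes to the bound $N^{-s/(s+1)}$ in Table 1. That noise has operator norm about $\sqrt d\,\tau$, so repairing it with a multiple of the identity brings back the dimension.

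## 4 High Dimension Case

The relative sensitivity in Lemma 1 deteriorates as $d$ grows. For $d\ge N^{2/3}$ we use isotropic noise instead and accept some bias.

At scale $\lambda$, each noisy column adds bias $\tau^2/\lambda$. An exact factor may need $4/\lambda^2$ columns. Replacing it by $m$ Gaussian samples reduces the number of columns to $m$, at the price of variance about $\lambda^2/m$. The two options balance at $\lambda=\sqrt\sigma$.

**Plan II.** If $d\le N$, take $b=\sigma$ and include the block $(1,0,f)$. If $d>N$, take $b=\alpha$ and omit that block. For each $\lambda\in\Lambda$, include

$$\begin{cases}(m_\lambda,\ g_\lambda,\ \tau^2/\lambda),\quad m_\lambda=4/\lambda^2,&\text{if }\lambda\ge\sqrt\sigma,\\[2pt](m_\lambda,\ 0,\ g_\lambda^2/m_\lambda+\tau^2/\lambda),\quad m_\lambda=\lceil\lambda^2/\sigma^2\rceil,&\text{if }\lambda<\sqrt\sigma.\end{cases}$$

**Theorem 2.** Suppose Assumption $s$ holds and $d\ge N^{2/3}$. Then Plan II is $\alpha$-accurate for $\alpha=\Phi_s$. Hence Algorithm 1 is $(\epsilon,\delta)$-DP and

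$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat W)\le O\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt{d\wedge n\epsilon}}{n\epsilon}+(n\epsilon)^{-\frac{4s}{6s+3}}\Big)J\log\frac1\delta\Big).$$

## 5 Lower Bounds

Lower bounds for optimization over a ball do not apply here, because the output may have any norm. Bounds for unconstrained GLMs are too small, as Table 1 shows. The argument has to use positive semidefiniteness itself.

Our main instance has three kinds of nonzero points. *Frame* points force the metric to be nearly isotropic on a known $k$-dimensional subspace. Rare *signal* points tie each of $k$ hidden directions to a basis vector of that subspace. A PSD matrix defines a Euclidean embedding, so an accurate output must embed the hidden directions along $k$ different axes. *Background* points then charge for the noise on all these axes, and the charges cannot cancel.

**Theorem 3.**

(a) Suppose $d$ and $N$ exceed an absolute constant. Every private metric learner has worst-case expected population error $\Omega(\Phi_2)$ for Example 1, and $\Omega(\Phi_1)$ for Example 2.

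(b) There is a loss satisfying Assumption 2 for which this error is $\Omega(n^{-1/2}+1/N)$ for all $d,N\ge1$.

**Theorem 4.** For $s\in\{1,2\}$ and every $d\ge1$,

$$c\big(n^{-1/2}+\Phi_s\big)\le\mathcal R_s\le C\big(n^{-1/2}+\Phi_sJ\log(1/\delta)\big).$$

**Remark 2.** The lower bound $n^{-1/2}$ is a worst case over losses, and we do not claim it for the logistic loss in low dimension. The lower bounds also hold for $\epsilon$-DP, but we do not determine the optimal rate in that model. Our analysis assumes that the convex program in Step 1 is solved exactly.

## A More Definitions and Known Facts

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and $A^+$ is the pseudoinverse.

**Fact 1** ([Bassily *et al.*, 2019, Section 4]). Consider a convex $G$-Lipschitz pointwise loss on a compact convex subset of the unit ball of $\mathbb R^m$. For $\epsilon\le1$ and $\delta\le1/n^2$, there is an $(\epsilon,\delta)$-DP algorithm with output in that set and expected population error $O\big(G(n^{-1/2}+\sqrt{m\log(1/\delta)}/(n\epsilon))\big)$.

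**Fact 2** ([Xue *et al.*, 2021, Lemmas 5 and 6]). Suppose $|\ell(W_D;z,z')-\ell(W_{D'};z,z')|\le\beta$ for all $D\sim D'$ and all $z,z'$. Then $\mathbb E\,\mathrm{Err}_{\mathcal P}(W_D)\le2\beta+\mathbb E[L(W_D;D)-\min_{\mathcal C}L(\cdot;D)]$.

**Fact 3** ([Janson, 1997, Chapter 5; Vershynin, 2018, Chapters 2 and 4]). Let $z$ be a standard Gaussian vector.

- (a) A polynomial $X$ of degree two in $z$ satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$.
- (b) For $\delta\le1/2$ and fixed vectors $u,v$, we have $\sum_iu_iz_i+\sum_iv_i(z_i^2-1)\le C(\|u\|_2+\|v\|_2)\log(1/\delta)$ with probability at least $1-\delta$.
- (c) An $r\times k$ matrix $\Theta$ with independent centered entries in $[-1,1]$ satisfies $\mathbb E\|\Theta\|^2\le C(r+k)$.

## B Related Work

After [Xue *et al.*, 2021], work on private pairwise learning reduced the running time and treated nonsmooth and low-noise problems [Yang *et al.*, 2021; Wang *et al.*, 2022]. The privacy terms there still grow as the square root of the number of parameters. The closest dimension-free results are those of [Arora *et al.*, 2022], which impose no constraint on the output. The results of [Dong *et al.*, 2022] concern Frobenius error for covariance estimation, which depends on $d$.

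Several of our ingredients have earlier sources. Privacy through Gaussian sampling comes from [Blocki *et al.*, 2012; Alabi *et al.*, 2023], and a block with $g=0$ is the Gaussian sampling mechanism. Stabilizing a convex program and then adding noise shaped by its solution appears in [Kothari *et al.*, 2022]. Log-determinant regularization is classical in metric learning [Davis *et al.*, 2007]. Lemma 5 is a standard property of the Bures–Wasserstein distance [Bhatia *et al.*, 2019]. Lemma 7 follows the fingerprinting method of [Bun *et al.*, 2014; Dwork *et al.*, 2015]. To our knowledge, the multiscale plans, the main hard instance and the rates (1) are new.

## C Omitted Proofs

### C.1 Proof of Lemma 1

The objective is strictly convex and diverges at singular matrices, so it has a unique minimizer. The optimality condition gives, for every $V\in\mathcal C$,

$$L(V;D)-L(W;D)+\mu\langle W-W^{-1}/d,\ V-W\rangle\ge0.\tag{5}$$

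We have $\langle W,V-W\rangle\le1$ and $\langle W^{-1},W-V\rangle\le d$. This proves the last claim.

The risks for $D$ and $D'$ differ in $2(n-1)$ ordered pairs, so their difference is $16/n$-Lipschitz. Add (5) with $V=W'$ to its counterpart for $D'$ with $V=W$. We obtain

$$\Gamma:=\|W-W'\|_F^2+\frac1d\operatorname{tr}(W^{-1}W'+W'^{-1}W-2I)\le\frac{16}{\mu n}\|W-W'\|_F.$$

The matrix $(\pi_{ij})$ is doubly stochastic. Expanding in the two eigenbases shows that $\Gamma$ is the sum in the lemma, and that $\|W-W'\|_F^2\le\Gamma$. Thus $\sqrt\Gamma\le16/(\mu n)$. □

### C.2 Proof of Lemma 2

**Lemma 4.** *Let $P=\mathcal N(u,\Sigma)$ and $P'=\mathcal N(u',\Sigma')$ be nondegenerate, and put*

$$\rho^2=\|\Sigma^{-1/2}(u-u')\|_2^2+\operatorname{tr}(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma-2I).$$

*If $\rho\le c\epsilon/\log(1/\delta)$, then $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$.*

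*Proof.* After an affine map, $u=0$, $\Sigma=I$ and $\Sigma'=\operatorname{diag}(a_i)$. Since $\sum_i\Delta(1,a_i)\le\rho^2\le1/4$, we have $a_i\in[\frac12,2]$ and $\sum_i(a_i-1)^2\le2\rho^2$. At the sample $(u_i'+\sqrt{a_i}z_i)_i$ from $P'$, the value of $\log(dP'/dP)$ is

$$\tfrac12\|u'\|_2^2+\tfrac12\sum_i(a_i-1-\log a_i)+\sum_iu_i'\sqrt{a_i}z_i+\tfrac12\sum_i(a_i-1)(z_i^2-1).$$

The first two terms are $O(\rho^2)$. By Fact 3(b), the total is at most $C\rho\log(1/\delta)\le\epsilon$ with probability at least $1-\delta$. □

**Lemma 5.** *Let $B,B'\in\mathbb R^{d\times m}$ and $F,F'\in\mathbb R^{d\times d}$ satisfy $BB^T=FF^T$ and $B'B'^T=F'F'^T$. Then $\|B-B'O\|_F\le\|F-F'\|_F$ for some orthogonal $O$.*

*Proof.* The minimum of $\|B-B'O\|_F^2$ is $\|B\|_F^2+\|B'\|_F^2-2\|B^TB'\|_*$. The identities

$$\|B^TB'\|_*=\operatorname{tr}\big[(B^TB'B'^TB)^{1/2}\big]=\operatorname{tr}\big[(B'^TBB^TB')^{1/2}\big]$$

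let us replace $B'$ by $F'$ and then $B$ by $F$. Finally, $\|F^TF'\|_*\ge\langle F,F'\rangle$. □

**Privacy.** Fix $D\sim D'$ and a block, and put $T=t(W)$ and $T'=t(W')$. Since $ZO$ has the same law as $Z$, replacing $B'$ by $B'O$ does not change the law of $Y'Y'^T$. Apply Lemma 5 after multiplying $B,B',g(W),g(W')$ by $T^{-1/2}$ on the left. We may then assume

$$\|T^{-1/2}(B-B')\|_F^2\le\|T^{-1/2}(g(W)-g(W'))\|_F^2=\sum_{i,j}\pi_{ij}\frac{(g(a_i)-g(a_j'))^2}{t(a_i)}.$$

Each of the $m$ columns also contributes

$$\operatorname{tr}(T^{-1}T'+T'^{-1}T-2I)=\sum_{i,j}\pi_{ij}\Delta(t(a_i),t(a_j')).$$

All columns of all blocks form one Gaussian vector. By (4) and Lemma 1, its parameter $\rho$ in Lemma 4 satisfies

$$\rho\le\frac{16\sqrt{C_0J}}{\tau\mu n}=\frac{16\sqrt{C_0J}\,\alpha\epsilon}\mu\le\frac{16\sqrt{C_0}\,\epsilon}{C_1\log(1/\delta)}.$$

Lemma 4 and post-processing give $(\epsilon,\delta)$-DP.

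**Utility.** Lemma 1 and Fact 2 give $\mathbb E\,\mathrm{Err}_{\mathcal P}(W)\le2\mu+128/(\mu n)\le2\mu+128/\sqrt n$.

Now condition on $D$ and fix $u$ with $\|u\|_2\le2$. For each block, $Y^Tu\sim\mathcal N(B^Tu,q_T(u)I_m)$. Hence

$$\mathbb E\|Y^Tu\|_2^2=\|B^Tu\|_2^2+m\,q_T(u),\qquad\operatorname{Var}\|Y^Tu\|_2^2=4\|B^Tu\|_2^2\,q_T(u)+2m\,q_T(u)^2.$$

By (2) and (3), the variable $X=q_{\hat W}(u)$ has $|\mathbb EX-q_W(u)|=O(\alpha)$ and $\operatorname{Var}X=O(J\sigma^2)$. The difference $\mathbb E\psi(X)-\psi(\mathbb EX)$ is at most $\sqrt{\operatorname{Var}X}$ under Assumption 1, and at most $\frac12\operatorname{Var}X$ under Assumption 2. Since $\sigma^s=\alpha$, in both cases $\mathbb E\psi(X)\le\psi(q_W(u))+O(J\alpha)$. Averaging over a fresh pair of records completes the proof. □

### C.3 Proof of Lemma 3

The bound on $|\Lambda|$ follows from $b\ge1/N$.

(a) For $u\le0$ we have $\sum_{j\ge0}\chi(u+j)^2=1$. Also $g_\lambda$ vanishes outside $(\lambda/2,2\lambda)$, so it is identically zero when $\lambda\le b/2$.

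(b) We have $g_\lambda(a)^2\le a\le2\lambda$ on the support. A matrix in $\mathcal C$ has at most $4/\lambda^2$ eigenvalues above $\lambda/2$.

(c) The factor $(a-b)_+/\sqrt a$ is at most $\sqrt a$, and its derivative lies in $[0,a^{-1/2}]$. The other factor has derivative at most $3/a$ in absolute value. So $|g_\lambda'(a)|\le4/\sqrt a$ almost everywhere. Integrating gives

$$|g_\lambda(a)-g_\lambda(a')|\le8|\sqrt a-\sqrt{a'}|\le8|a-a'|/\sqrt{a'}.$$

On the support we also have $|g_\lambda'|\le8/\sqrt\lambda$, which gives the other bound.

(d) We have $f(a)=a$ for $a\le b$, and $f(a)=2b-b^2/a$ otherwise. This gives the two bounds on $f$. Moreover, $f$ is nondecreasing and $f(a)/a$ is nonincreasing. Hence $1\le f(a)/f(a')\le a/a'$ for $a\ge a'$. The last claim follows because $\Delta(a,a')=a/a'+a'/a-2$. □

### C.4 Proof of Theorem 1

Here $\sigma=(d/N^2)^{1/(2s+1)}$, so $d\tau^2=\sigma$. The condition $d\ge N^{1/(s+1)}$ gives $\tau\le\sigma$.

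Every $\lambda\in\Lambda$ exceeds $4\sqrt\sigma$. Therefore $\sigma/\lambda\le b$, and

$$t_\lambda\le\sigma f,\qquad\sum_{\lambda\in\Lambda}\frac4{\lambda^2}\le\frac1{3\sigma}.\tag{6}$$

Thus $\frac23f\le\tilde f\le f$, and the plan is well defined. By Lemma 3(a), the left side of (2) is zero.

In (3), the block at scale $\lambda$ contributes at most $8\sigma^2+8\sigma^4/\lambda^4\le9\sigma^2$. The last block contributes at most $8b^2/M\le512\sigma^2$.

For (4), abbreviate $\Delta=\Delta(a,a')$. The argument for Lemma 3(d) also gives $\Delta(t_\lambda(a),t_\lambda(a'))\le\Delta$. Together with (6), this yields

$$|\tilde f(a)-\tilde f(a')|\le\tfrac43\sqrt{\Delta\cdot f(a)f(a')}\le2\sqrt{\Delta\cdot\tilde f(a)\tilde f(a')}.$$

So the terms $m\,\Delta(t(a),t(a'))$ sum to at most $(4M+\frac1{3\sigma})\Delta=O(\Delta/\sigma)$.

Next, $1/t_\lambda(a)\le1/(\sigma a)+\lambda/\sigma^2$. By Lemma 3(c),

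$$\frac{(g_\lambda(a)-g_\lambda(a'))^2}{t_\lambda(a)}\le64\Big(\frac\Delta\sigma+\frac{(a-a')^2}{\sigma^2}\Big).$$

Summing over $\Lambda$ and using $\sigma=d\tau^2$ and $\sigma\ge\tau$ proves (4). Lemma 2 gives the theorem. □

### C.5 Proof of Theorem 2

Here $\sigma\ge N^{-4/(6s+3)}$, which is equivalent to

$$\tau^2\le\alpha\sigma^{3/2}.\tag{7}$$

We also have $\alpha\ge\sqrt{d\wedge N}/N$. This gives $d\tau^2\le1$ when $d\le N$, and $\tau\le\alpha$ when $d>N$. In both cases $\tau^2/b\le\alpha$, using (7) in the first.

The isotropic noise adds the bias

$$\nu:=\sum_\lambda\frac{m_\lambda\tau^2}\lambda\le\tau^2\Big[\sum_{\lambda\ge\sqrt\sigma}\frac4{\lambda^3}+\sum_{b/2<\lambda<\sqrt\sigma}\Big(\frac\lambda{\sigma^2}+\frac1\lambda\Big)\Big]=O\Big(\frac{\tau^2}{\sigma^{3/2}}+\frac{\tau^2}b\Big)=O(\alpha).$$

When $f$ is omitted, it is at most $2\alpha$. So (2) follows from Lemma 3(a).

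In (3), a scale $\lambda\ge\sqrt\sigma$ contributes at most $8\tau^2+2m_\lambda(\tau^2/\lambda)^2$. A smaller scale contributes at most $16\sigma^2+4m_\lambda(\tau^2/\lambda)^2$. The block $(1,0,f)$ contributes at most $8\sigma^2$. Now $\tau\le\sigma$ by (7), and $\sum_\lambda m_\lambda(\tau^2/\lambda)^2\le\nu^2=O(\sigma^2)$. This proves (3).

For (4), a scale $\lambda\ge\sqrt\sigma$ contributes at most $64(a-a')^2/\tau^2$ by Lemma 3(c). At a smaller scale, write $u=g_\lambda(a)$ and $u'=g_\lambda(a')$. Then $t(a)t(a')\ge\tau^2(u^2+u'^2)/(\lambda m_\lambda)$, so

$$m_\lambda\Delta(t(a),t(a'))=\frac{(u^2-u'^2)^2}{m_\lambda t(a)t(a')}\le\frac{2\lambda(u-u')^2}{\tau^2}\le\frac{128(a-a')^2}{\tau^2}.$$

The block $(1,0,f)$ is present only when $d\tau^2\le1$. It contributes at most $\Delta(a,a')\le\Delta(a,a')/(d\tau^2)$. This proves (4), and Lemma 2 applies. □

### C.6 Proof of Theorem 3

We use three instances. The first two give the two terms of (1), and the third gives part (b).

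#### The main instance

Let $\kappa>0$ be a small absolute constant, fixed at the end. Until then, the constants $c,C$ do not depend on $\kappa$. Put

$$r=\Big\lfloor\frac d2\wedge N^{2/3}\Big\rfloor,\quad k=\Big\lfloor r\wedge\Big(\frac{N^2}r\Big)^{\frac1{2s+1}}\Big\rfloor,\quad\lambda=\frac1{2\sqrt k},\quad p=\frac{\kappa k\sqrt r}N,\quad\gamma=\frac{\kappa pr}{4k}.$$

Since $N^2/r\ge r^2$, we have $k\ge\lfloor r^{2/(2s+1)}\rfloor$. For large $d$ and $N$, it follows that

$$\lambda\le\kappa^2,\qquad p\le\kappa(2\lambda)^{2s-1}\le\kappa,\qquad\gamma\le\kappa,\qquad\text{and }\sqrt r\le k\text{ if }s=1.\tag{8}$$

Let $H$ be the span of the first $k$ coordinates and $K$ the span of the next $r$. All data will lie in $H\oplus K$, so we restrict matrices to this space.

Draw $\Theta\in[-1,1]^{r\times k}$ uniformly, and put $R=\Theta/\sqrt r$. Given $\Theta$, let $i$ be uniform on $\{1,\dots,k\}$. Given also $i$, let $\xi\in\{\pm1\}^r\subset K$ have independent coordinates and mean $\Theta e_i$. The distribution $\mathcal P=\mathcal P_\Theta$ is the following mixture.

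| Type | Probability | Feature $x$ |
|---|---|---|
| frame | $1/4$ | uniform on the unit sphere of $H$ |
| background | $\gamma$ | uniform on the unit sphere of $K$ |
| signal | $p$ | $\pm\frac12(e_i-\xi/\sqrt r)$, with an independent uniform sign |
| origin | $3/4-\gamma-p$ | $0$ |

For $s=1$ we use Example 2. Frame points have label $\lambda$, and all others have label $0$. For $s=2$ we use Example 1. Each frame point independently has label $-1$ with probability $\eta$, and all remaining labels are $+1$. The number $\eta$ is chosen below and does not depend on $\Theta$.

For $W\succeq0$, define

$$S(W)=\mathbb E_{i,\xi}\,q_W(e_i-\xi/\sqrt r),\qquad v(W)=\frac{\|W_{HH}-\lambda I\|_F}{\sqrt k},\qquad w(W)=\frac{\operatorname{tr}W_{KK}}k.$$

The choice of $\gamma$ gives

$$Q(W):=\mathbb E\big[q_W(x)\mathbf 1\{x\text{ is not a frame point}\}\big]=\frac p4\big(S(W)+\kappa w(W)\big).$$

Every type has mean zero. So for independent $x,x'$ of given types,

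$$\mathbb E\,q_W(x-x')=\mathbb E\,q_W(x)+\mathbb E\,q_W(x').\tag{9}$$

**The comparator.** Let

$$R_*=\frac R{1+\|R\|^2},\qquad W_*=\lambda\begin{pmatrix}I\\R_*\end{pmatrix}\begin{pmatrix}I\\R_*\end{pmatrix}^T.$$

Then $\|R_*\|\le1/2$, $\|W_*\|\le2\lambda$, and $W_*$ has rank $k$. Hence $W_*\in\mathcal C$. Also $v(W_*)=0$ and $w(W_*)\le\lambda$. For independent frame and background points $x,x'$,

$$\mathbb E(x^TW_*x')^2=\frac{\lambda^2\|R_*\|_F^2}{kr}\le\frac{\lambda^2}r.\tag{10}$$

Put $F=\|R\|_F^2/k\in[0,1]$. Since $\mathbb E[\xi\xi^T\mid\Theta]/r\preceq RR^T/k+I/r$ and $r\ge k$,

$$S(W_*)=\lambda\,\mathbb E_{i,\xi}\|e_i-R_*^T\xi/\sqrt r\|_2^2\le\lambda\Big(1-\frac F{1+\|R\|^2}\Big).$$

By Cauchy–Schwarz, the last fraction has expectation at least $(\mathbb E\sqrt F)^2/\mathbb E(1+\|R\|^2)$. We have $\mathbb E\sqrt F\ge\mathbb EF=1/3$. Fact 3(c) therefore gives an absolute constant $c_0>0$ with

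$$\mathbb E_\Theta S(W_*)\le(1-c_0)\lambda.\tag{11}$$

The next lemma expresses the pairwise risk through $S$, $v$ and $w$.

**Lemma 6.** *For a suitable $\eta$, there are $\beta\in[\frac18,1]$, independent of $\Theta$, and $L_0$, independent of $W$, with the following property. For every $W\succeq0$, the remainder $\mathrm{Rem}(W)=L_{\mathcal P}(W)-L_0-\frac{\beta p}2(S+\kappa w)$ satisfies*

$$\mathrm{Rem}(W)\ge c\min\{(\lambda v)^s,\lambda v\}-Cp\lambda(\lambda+v+w+S).$$

*Moreover, $\mathrm{Rem}(W_*)\le C\kappa p\lambda$.*

*Proof.* Let $x$ be a frame point, $M=W_{HH}-\lambda I$, and $X=q_W(x)-\lambda=x^TMx$. Then

$$\mathbb EX^2=\frac{(\operatorname{tr}M)^2+2\|M\|_F^2}{k(k+2)}\ge2\lambda^2v^2.$$

Write a standard Gaussian vector as $\varrho x$, with $\varrho$ independent of $x$. Fact 3(a) and $\mathbb E\varrho^8\ge(\mathbb E\varrho^4)^2$ give $\mathbb EX^4\le81(\mathbb EX^2)^2$. By the Paley–Zygmund inequality,

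$$\Pr(|X|\ge\lambda v)\ge1/324.\tag{12}$$

*Case $s=1$.* Take $\beta=1$ and $L_0=\lambda/8$, so that $\mathrm{Rem}=L_{\mathcal P}-\lambda/8-2Q$. By (9), the pairs contribute to $L_{\mathcal P}(W)$ as follows.

- Two frame points contribute $(\lambda+\mathbb EX)/8$.
- Two non-frame points contribute $\frac32Q$.
- A frame point and the origin contribute $\frac12(\frac34-\gamma-p)\mathbb E|X|$.
- The remaining pairs contribute at least $\frac12(Q+(\gamma+p)\mathbb EX)$, by dropping the absolute value.

Hence $\mathrm{Rem}(W)\ge(\frac14-\gamma-p)\mathbb E|X|\ge c\lambda v$.

For $W_*$ we have $X=0$. If $x$ is a frame point, then $|q_{W_*}(x-x')-\lambda|\le q_{W_*}(x')+2|x^TW_*x'|$. We use (10) for background $x'$, and $\mathbb E|x^TW_*x'|\le\|W_*\|/\sqrt k$ for signal $x'$. By (8),

$$\mathrm{Rem}(W_*)\le\gamma\lambda/\sqrt r+2p\lambda/\sqrt k\le C\kappa p\lambda.$$

*Case $s=2$.* Let $h(t)=\log(1+e^{t-1})$. The loss equals $h(t)-(t-1)\mathbf 1\{y\ne y'\}$. We have $0<h''\le\frac14$, and $h'\in[\frac14,\frac12]$ on $[0,1]$.

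Let $W_0$ be $\lambda$ times the projection onto $H$. Write $q=q_W(x-x')$ and $q_0=q_{W_0}(x-x')\in[0,4\lambda]$. With $\mathcal B=h(q)-h(q_0)-h'(q_0)(q-q_0)\ge0$,

$$L_{\mathcal P}(W)-L_{\mathcal P}(W_0)=\mathbb E\mathcal B+\mathbb E\big[(h'(q_0)-\mathbf 1\{y\ne y'\})(q-q_0)\big].\tag{13}$$

Define $h_0=h'(0)$, $h_1=h'(\lambda)$, and

$$h_2=\tfrac12\mathbb E\big[h'(\lambda\|x-x'\|_2^2)\,\|x-x'\|_2^2\big],$$

where this last expectation is over two frame points. All three numbers lie in $[\frac14,\frac12]$. In the last term of (13), replace $h'(q_0)$ by $h_j$ when the pair contains $j$ frame points.

On pairs without a signal point, this leaves the expectation unchanged. For $j=0,1$ it is an identity, and for $j=2$ it follows from rotation invariance in $H$. On pairs with a signal point, the slope changes by at most $\lambda$. By (9), the total change is at most

$$2p\lambda\big(S/4+\mathbb E_{\mathcal P}\,q_W(x')+4\lambda\big)\le Cp\lambda(\lambda+v+w+S).\tag{14}$$

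Given the types, labels are independent of features. So $q-q_0$ now carries the weights

$$\omega_0=h_0,\qquad\omega_1=h_1-\eta,\qquad\omega_2=h_2-2\eta(1-\eta).$$

By the intermediate value theorem, some $\eta\in[0,\frac12]$ gives $\frac34\omega_1+\frac14\omega_2=0$. Set $\beta=\frac34\omega_0+\frac14\omega_1\in[\frac18,1]$. By (9), the frame terms cancel, and the weighted expectation equals $2\beta(Q(W)-Q(W_0))$.

Take $L_0=L_{\mathcal P}(W_0)-2\beta Q(W_0)$. Then $\mathrm{Rem}(W)$ differs from $\mathbb E\mathcal B$ by at most (14).

Frame–origin pairs have probability at least $1/4$. On them $\mathcal B\ge c\min\{X^2,|X|\}$, since $h$ is convex and $h''\ge c$ on $[-1,2]$. Now (12) gives the first claim.

For $W_*$, use $\mathcal B\le(q-q_0)^2/8$. This vanishes unless the pair contains a signal or background point. Pairs with a signal point contribute $O(p\lambda^2)$. A background point satisfies $\mathbb E\,q_{W_*}(x)^2\le2\lambda^2k/r$. Together with (10), this shows that the remaining pairs contribute $O(\gamma\lambda^2k/r)=O(p\lambda^2)$. The bound (14) is also $O(p\lambda^2)$ at $W_*$, and $\lambda\le\kappa$. □

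In the next two lemmas, expectations are over $\Theta$, the sample and the algorithm.

**Lemma 7.** *If an $(\epsilon,\delta)$-DP algorithm outputs $U\in\mathbb R^{r\times k}$ with $\|U\|_F\le1$, then $\mathbb E\langle U,R\rangle\le3\kappa\sqrt k$.*

*Proof.* If record $l$ is a signal point generated from $(i,\xi)$, put $T_l=\langle Ue_i,\xi-\Theta e_i\rangle$. Otherwise put $T_l=0$.

For $\theta$ uniform on $[-1,1]$ and any polynomial $\varphi$, integration by parts gives $2\mathbb E[\theta\varphi(\theta)]=\mathbb E[(1-\theta^2)\varphi'(\theta)]$. A random sign $\zeta$ with mean $\theta$ has log-likelihood derivative $(\zeta-\theta)/(1-\theta^2)$. Applying both facts to each entry of $\mathbb E[U\mid\Theta]$, which is a polynomial in $\Theta$, we get

$$2\,\mathbb E\langle U,\Theta\rangle=\sum_{l=1}^n\mathbb ET_l.$$

Condition on record $l$ being a signal point. Define $T_l'$ in the same way as $T_l$, but run the algorithm with that record replaced by a fixed one. Then $\mathbb ET_l'=0$ and $\mathbb E(T_l')^2\le1/k$. Both variables are bounded by $2\sqrt r$ in absolute value. Applying DP to their positive and negative parts gives, conditionally,

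$$\mathbb ET_l\le(e^\epsilon-1)\mathbb E|T_l'|+4\delta\sqrt r\le2\epsilon/\sqrt k+4\delta\sqrt r.$$

Therefore $\mathbb E\langle U,R\rangle\le pN/\sqrt{kr}+2np\delta\le\kappa\sqrt k+2p\le3\kappa\sqrt k$. □

**Lemma 8.** *The output $\hat W$ of any private metric learner satisfies*

$$\mathbb E\Big[S(\hat W)+2v(\hat W)+\frac\kappa2w(\hat W)\Big]\ge(1-9\sqrt\kappa)\lambda.$$

*Proof.* Put $A=\hat W_{HH}$ and $G=\hat W_{KH}(A^{1/2})^+$. Since $\hat W\succeq0$, taking the Schur complement gives

$$\hat W\succeq\begin{pmatrix}A^{1/2}\\G\end{pmatrix}\begin{pmatrix}A^{1/2}\\G\end{pmatrix}^T,\qquad\text{and hence}\qquad\|G\|_F^2\le kw.$$

Every vector $u$ satisfies $\|u\|_2^2\ge2\sqrt\lambda\langle u,e_i\rangle-\lambda$. Therefore

$$S\ge\mathbb E_{i,\xi}\|A^{1/2}e_i-G^T\xi/\sqrt r\|_2^2\ge\frac{2\sqrt\lambda}k\big(\operatorname{tr}A^{1/2}-\langle G,R\rangle\big)-\lambda.$$

Each eigenvalue $a$ of $A$ has $\sqrt{\lambda a}\ge\lambda-|a-\lambda|$, and the average of $|a-\lambda|$ is at most $v$. So

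$$S+2v\ge\lambda-\frac{2\sqrt\lambda}k\langle G,R\rangle.$$

Let $\rho=\sqrt{2k\lambda/\kappa}$. Put $U=G/\rho$ if $\|G\|_F\le\rho$, and $U=0$ otherwise. In the latter case $\kappa w/2\ge\lambda$. Since $S,v,w\ge0$, in both cases

$$S+2v+\frac\kappa2w\ge\lambda\Big(1-\sqrt{\frac8{\kappa k}}\,\langle U,R\rangle\Big).$$

The matrix $U$ is a post-processing of $\hat W$, so Lemma 7 finishes the proof. □

We now combine these lemmas. For small $\kappa$, (8) implies

$$c\min\{(\lambda v)^s,\lambda v\}\ge2pv-C\kappa p\lambda.$$

Indeed, $2p\le c\lambda$, which suffices if $s=1$ or $\lambda v\ge1$. Otherwise, $c\lambda^2v^2-2pv\ge-p^2/(c\lambda^2)$ and $p\le8\kappa\lambda^3$.

Since $\lambda\le\kappa^2$, Lemma 6 now gives, for every $W\succeq0$,

$$L_{\mathcal P}(W)-L_0\ge\frac{\beta p}2(1-\kappa)\Big(S+2v+\frac\kappa2w\Big)-C\kappa p\lambda.$$

Apply Lemma 8 to $\hat W$, and apply Lemma 6 and (11) to $W_*$. We obtain

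$$\mathbb E[L_{\mathcal P}(\hat W)-L_0]\ge\frac{\beta p\lambda}2-C\sqrt\kappa\,p\lambda,\qquad\mathbb E[L_{\mathcal P}(W_*)-L_0]\le\frac{\beta p\lambda}2(1-c_0)+C\kappa p\lambda.$$

Fix $\kappa$ small enough that the difference is at least $c_0p\lambda/32$. Then for some $\Theta$ the expected error is

$$\Omega\Big(\frac{\sqrt{kr}}N\Big)=\Omega\Big(\frac rN\wedge\Big(\frac r{N^2}\Big)^{\frac s{2s+1}}\Big).$$

This is the second term of (1) up to a constant. To see this when $d>N^{2/3}$, note that $N^{-1/3}\ge N^{-4s/(6s+3)}$.

For $s=1$, the second term of (1) is at least $\frac dN\wedge N^{-1/2}$, so it dominates the first. Part (a) is thus proved for Example 2.

#### The first term of (1) for the logistic loss

Now put $k=\lfloor d\wedge N\rfloor$ and $p=k/(100N)$. Draw independent signs $\theta_1,\dots,\theta_k$ with $\Pr(\theta_i=-1)=1/20$. A record equals $(0,+1)$ with probability $1-p$, and $(e_i,\theta_i)$ with probability $p/k$ for each $i$.

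For $W\succeq0$, let $b_i=W_{ii}\wedge2$. Compared with $W=0$, a pair at squared distance $q$ changes the loss by at least $q/4$ if its labels agree, and by at least $-(q\wedge2)$ otherwise. Positive semidefiniteness gives $q_W(e_i-e_j)\wedge2\le2b_i+2b_j$. Hence

$$\begin{aligned}L_{\mathcal P}(W)-L_{\mathcal P}(0)&\ge\frac{2p}k\sum_ib_i\Big[(1-p)\big(\tfrac14\mathbf 1_{\theta_i=1}-\mathbf 1_{\theta_i=-1}\big)-2p\Big]\\&\ge\frac{2p}k\sum_ib_i\Big[\tfrac15\mathbf 1_{\theta_i=1}-\tfrac32\mathbf 1_{\theta_i=-1}\Big].\end{aligned}\tag{15}$$

Fix $i$, and let $\varphi(D)=\mathbb E_{\mathcal A}[b_i]+2/N$. Since $\delta\le(e^\epsilon-1)/N$, DP gives $\varphi(D)\le e^\epsilon\varphi(D')$ for $D\sim D'$.

Obtain $D_0$ from $D$ by replacing every record at $e_i$ with $(0,+1)$. The law of $D_0$ does not depend on $\theta_i$. Given $D_0$ and $\theta$, the number $m$ of replaced records is binomial, with at most $n$ trials and success probability at most $2p/k$. Thus, conditionally, $\mathbb Ee^{\epsilon m}\le e^{0.04}$ and $\mathbb Ee^{-\epsilon m}\ge e^{-0.02}$. Since $e^{-\epsilon m}\varphi(D_0)\le\varphi(D)\le e^{\epsilon m}\varphi(D_0)$,

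$$\mathbb E[b_i\mid\theta_i=-1]\le2\,\mathbb E[b_i\mid\theta_i=1]+2/N.$$

Substituting into (15) gives $\mathbb E[L_{\mathcal P}(\hat W)-L_{\mathcal P}(0)]\ge-p/N$.

Take $W_*=k^{-1/2}\sum_{i:\theta_i=-1}e_ie_i^T\in\mathcal C$. The loss for different labels has slope at most $-1/2$ on $[0,1]$, so

$$\mathbb E[L_{\mathcal P}(W_*)-L_{\mathcal P}(0)]\le\frac1{\sqrt k}\Big(-\frac{p(1-p)}{20}+2p^2\Big)\le-\frac p{40\sqrt k}.$$

Since $k\le N$, for large $N$ the expected error is at least $p/(80\sqrt k)=\Omega(\sqrt{d\wedge N}/N)$. This completes part (a).

#### Part (b)

Let $\omega(t)=\int_0^t((u-1)_+\wedge1)\,du$ and $\psi(t;y,y')=\frac12(yt+\omega(t))$. This loss satisfies Assumption 2. Under $\mathcal P_\pm$, let $x$ be uniform on $\{0,e_1\}$, and let $y$ be an independent sign with mean $\pm\rho$, where $\rho=c/(\sqrt n\wedge N)$. Then

$$L_{\mathcal P_\pm}(W)=\tfrac14\big(\pm\rho W_{11}+\omega(W_{11})\big).$$

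Both risks are nondecreasing for $W_{11}\ge2$. With $t=W_{11}\wedge2\in[0,2]$, the two errors are therefore at least $\rho t/4$ and $\rho(1-t)/4$.

By Pinsker's inequality, the total variation distance between the two output laws is $O(\rho\sqrt n)$. It is also at most $n\rho(e^\epsilon-1+\delta)\le3\rho N$, by coupling the two samples record by record. For small $c$, it is at most $1/4$. The two expected errors then sum to at least $\rho/8$. □

### C.7 Proof of Theorem 4

If $d\le N^{1/(s+1)}$, split the data into $\lfloor n/2\rfloor$ disjoint pairs. These are independent, and replacing one record changes at most one of them. Apply Fact 1 on $\mathcal C$ with privacy parameters $(\epsilon,\delta^2)$. The error is $O(n^{-1/2}+d\sqrt{\log(1/\delta)}/N)$, as required. Theorems 1 and 2 cover all larger dimensions.

For the lower bound, combine the two parts of Theorem 3. If $d$ or $N$ is below the constant in part (a), then $\Phi_s=O(1/N)$ and part (b) suffices. □
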